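# Regret Bounds and an Exact Threshold for the Adaptive Control of Polynomial Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which nonlinear systems can be learned and controlled along a single trajectory, with no resets and no known stabilizing controller. We answer this in every dimension for fully actuated systems in which each state equation is an unknown linear combination of known polynomials. The answer is a spectral radius $\chi$ computed from the exponents. If $\chi<1$, a deterministic controller has polylogarithmic expected regret. If $\chi\ge1$, then under every controller the state grows doubly exponentially with positive probability. To our knowledge, exact criteria of this kind were known only for scalar systems. Our controller responds to a large state by making the state much larger and then braking slowly. Certainty equivalence, optimism, Thompson sampling and input dithering all fail on a two-state system with $\chi=3/4$. When all equations share their features, optimism does reach the threshold, and we prove an $\tilde O(\sqrt T)$ regret bound for it with general inputs and costs.

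## 1. Introduction

Our subject is the average cost control of a system whose dynamics is linear in unknown parameters but grows faster than linearly in the state. A large state has two effects in such a system. It reveals the parameters to high precision, and it magnifies whatever error remains, so that the next state may be larger still. We determine when a controller can make the first effect prevail, and we bound its regret when it can.

For linear dynamics this is always possible. Abbasi-Yadkori and Szepesvári (2011) proved that optimism in the face of uncertainty has $\tilde O(\sqrt T)$ regret in the linear quadratic (LQ) problem, without being given a stabilizing controller. Later work showed that small random inputs can replace optimism (Mania et al., 2019; Simchowitz and Foster, 2020), and that the initial transient can be exponential in the dimension (Chen and Hazan, 2021). Nonlinear extensions usually rule out explosions by assumption, for instance through resets (Kakade et al., 2020) or bounded features (Boffi et al., 2021).

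Our starting point is Lemma 18 of Abbasi-Yadkori and Szepesvári (2011). With $p$ regressors, it bounds all but $p$ prediction errors by the power $p/(p+1)$ of the largest regressor. Since this power is below one, there is room for superlinear dynamics. We ask how much room there is, and whether optimism uses all of it.

For scalar systems the first question has a classical answer. Guo (1997) showed that one unknown coefficient of a term of order $b$ can be handled if and only if $b<4$. For $p$ unknown coefficients of terms of orders $b_1>\dots>b_p$, the criterion is the *polynomial rule*, which can be written as
$$(1-s)\sum_{j=1}^p b_js^j<1\qquad\text{for all } s\in(0,1).\tag{1}$$
Xie and Guo (1999) found it as a necessary condition. Li, Xie and Guo (2006) showed that it is exact for bounded noise, and Li and Lam (2013) did so for Gaussian noise. Liu and Li (2023) extended sufficiency to scalar features dominated by such powers, and Liu (2026) treats an unknown exponent. In the scalar Gaussian setting, least squares with certainty equivalence succeeds whenever any controller does.

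This last fact is false for a vector state. A disturbance can travel from one equation to another and arrive each time at a parameter that is still poorly known. To stop it, our controller excites the quiet coordinates before the disturbance reaches them. It steers all coordinates along a doubly exponential path, and slows down along a continuous family of Perron–Frobenius weights. The same weights certify impossibility when this plan fails, which yields an exact criterion (Theorem 4). Theorem 5 shows that the standard exploration principles fall short of the criterion. Theorem 6 extends the LQ regret bound of optimism to nonlinear systems that satisfy (1).

Several ingredients are borrowed. Lower bounds from a Gaussian prior and determinants of design matrices go back to Guo (1997) and Xie and Guo (1999). Bounding such determinants by the largest past states is part of the scalar theory cited above. The algorithm and the regret decomposition in Theorem 6 are those of Abbasi-Yadkori and Szepesvári (2011).

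## 2. Notation and conventions

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_V^2=x^\top Vx$. Inequalities between vectors are entrywise, $\mathbf 1$ is the all-ones vector, and $\operatorname{sr}(M)$ is the spectral radius of $M$. For $\alpha\in\mathbb N^n$ we put $x^\alpha=\prod_i x_i^{\alpha_i}$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the features and the cost matrix. Controllers are causal and may use an independent random seed.

## 3. The Polynomial Control Problem

The state $x_t$ and the input $u_t$ lie in $\mathbb R^n$, $x_0=0$, and
$$x_{t+1,i}=\theta_i^\top\phi_i(x_t)+u_{t,i}+w_{t+1,i}\quad(1\le i\le n),\qquad c_t=x_t^\top Qx_t.\tag{2}$$
The features $\phi_i:\mathbb R^n\to\mathbb R^{p_i}$ and the matrix $Q\succ0$ are known. The parameter $\theta=(\theta_1,\dots,\theta_n)$ is unknown, and no bound on it is given. Any known drift can be absorbed into $u_t$. Under Assumption A1 below, the optimal average cost is $J_*=\operatorname{trace}Q$. The regret is
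$$R(T)=\sum_{t=1}^T(c_t-J_*).$$

### 3.1. Assumptions

**Assumption A1** The vectors $w_t$ are independent with law $N(0,I_n)$.

**Assumption A2** The entries of each $\phi_i$ are linearly independent polynomials of degree at most $D$, where $D\ge1$ and $1\le p_i\le p$.

Expand $\phi_i(x)=\sum_\alpha\kappa_{i\alpha}x^\alpha$ with $\kappa_{i\alpha}\in\mathbb R^{p_i}$. An ordered tuple of exponents $(\alpha_1,\dots,\alpha_{p_i})$ is *admissible for $i$* if the vectors $\kappa_{i\alpha_j}$ form a basis of $\mathbb R^{p_i}$. When the features are monomials, the admissible tuples are just the orderings of their exponents.

Let $\mathbf a=(\alpha_{ij})$ be a choice of one admissible tuple for each $i$. Let $M_{\mathbf a}(s)$ be the nonnegative $n\times n$ matrix whose $i$th row is $(1-s)\sum_{j}s^j\alpha_{ij}^\top$. The *growth index* of the system is
$$\chi=\max_{0\le s\le1}\ \max_{\mathbf a}\ \operatorname{sr}\big(M_{\mathbf a}(s)\big).$$

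Two cases are easy to compute.

- Suppose each equation has one monomial feature, and the exponents are the rows of a matrix $A$. Then $\chi=\operatorname{sr}(A)/4$.
- Suppose the entries of each $\phi_i$ have degrees $b_1\ge\dots\ge b_p$ and linearly independent top-degree parts. Then $\chi=\max_s(1-s)\sum_jb_js^j$, as one sees from the row sums and Lemma 9 with $v=\mathbf 1$. So $\chi<1$ is exactly (1).

For example, three unknown quadratic monomials per equation give $\chi\approx0.94$, and four give $\chi\approx1.07$.

### 3.2. Parameter estimation

Consider regressors $z_1,z_2,\dots$ and responses $o_k=\vartheta^\top z_k+\eta_k$, where $\eta_k$ is standard normal given the past and $z_k$. Set
$$V_k=I+\sum_{m<k}z_mz_m^\top,\qquad \hat\vartheta_k=V_k^{-1}\sum_{m<k}z_mo_m.\tag{3}$$
For equation $i$ of (2), the regressor is $\phi_i(x_t)$ and the response is $x_{t+1,i}-u_{t,i}$.

**Theorem 1 (Abbasi-Yadkori, Pál and Szepesvári, 2011)** *With probability at least $1-\delta$, for all $k$,*
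$$\|\hat\vartheta_k-\vartheta\|_{V_k}\le\|\vartheta\|+\sqrt{\log\det V_k+2\log(1/\delta)}.$$

We also use the elementary relations
$$1+\|z_k\|^2_{V_k^{-1}}=\frac{\det V_{k+1}}{\det V_k},\qquad \sum_{m<k}\|z_m\|^2_{V_m^{-1}}\le\Big(1+\max_{m<k}\|z_m\|^2\Big)\log\det V_k.\tag{4}$$
By the Cauchy–Binet formula, $\det V_k$ is the sum of the squares of all minors of $[z_1,\dots,z_{k-1}]$, the empty minor being $1$.

### 3.3. The design of the controller

Suppose that coordinate $i$ of the $k$th state has size $\ell^{\zeta_{k,i}}$, where $\ell$ is large and $\zeta_1\le\zeta_2\le\cdots$. Put $\zeta_k=0$ for $k\le0$. For states in general position, the design determinant of equation $i$ after $k$ steps is of order $\ell^{2\Lambda_i(k)}$, where
$$\Lambda_i(k)=\max_{(\alpha_j)\text{ admissible for }i}\ \sum_j\langle\alpha_j,\zeta_{k+1-j}\rangle .$$
By (4), the next prediction error is then of order $\ell^{\Lambda_i(k)-\Lambda_i(k-1)}$. The path can be followed if this error is small compared with the next state. The following lemma provides such a path that eventually stops growing.

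**Lemma 2** *If $\chi<1$, there are an integer $N$ and vectors $(D+3)\mathbf 1\le\zeta_1\le\zeta_2\le\cdots$, with $\zeta_k=\zeta_N$ for $k\ge N$, such that*
$$\Lambda_i(k)-\Lambda_i(k-1)\le\zeta_{k+1,i}-3\qquad\text{for all } i \text{ and all } k\ge1 .$$

The proof is in Appendix B. Given $g_1,\dots,g_N\in[-1,1]^n$, put $g_k=0$ for $k>N$. For $k\ge1$ define targets and boxes around them by
$$y_{k,i}(\ell)=g_{k,i}\,\ell^{\zeta_{k,i}},\qquad \mathcal B_k(\ell)=\big\{x:\ |x_i-y_{k,i}(\ell)|\le\ell^{\zeta_{k,i}-1}\text{ for all }i\big\}.$$
Let $\mathcal B_0(\ell)=\{x:\|x\|\le\ell\}$.

**Lemma 3** *One can choose $g_1,\dots,g_N$ and $\ell_0$ so that the following holds. Let $\ell\ge\ell_0$, $k\ge0$, and $x^{(m)}\in\mathcal B_m(\ell)$ for $0\le m\le k$. Then for each $i$, with $V=I+\sum_{m=1}^{k-1}\phi_i(x^{(m)})\phi_i(x^{(m)})^\top$,*
$$\|\phi_i(x^{(k)})\|_{V^{-1}}\le C\ell^{\zeta_{k+1,i}-3}.$$

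The proof is in Appendix C. Algorithm 1 works in epochs. In each epoch it visits the $N$ targets and then aims at the origin. If the state ever misses its box, a new epoch begins at a higher *level* $\ell$.

> **Inputs:** the features, and $(\zeta_k)$, $(g_k)$ from Lemmas 2 and 3.
> Set $\ell=2$ and $\tau=0$.
> **for** $t=0,1,2,\dots$ **do**
> 1. Put $k=t-\tau$.
> 2. For each $i$, compute $\hat\theta_i$ by (3) from the transitions that start at times $\tau+1,\dots,t-1$. If there are none, $\hat\theta_i=0$.
> 3. Apply $u_{t,i}=y_{k+1,i}(\ell)-\hat\theta_i^\top\phi_i(x_t)$ and observe $x_{t+1}$.
> 4. If $x_{t+1}\notin\mathcal B_{k+1}(\ell)$, set $\ell:=\max(2\ell,\|x_{t+1}\|)$ and $\tau:=t+1$.
>
> **end for**

Algorithm 1: An adaptive controller for polynomial systems

## 4. Analysis

We state the three results first and then prove them. The main one is a dichotomy.

**Theorem 4** *Consider the system (2) under Assumptions A1 and A2.*

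*(a) Let $\chi<1$. For every $\theta$, $T\ge1$ and $0<\delta<1$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\sum_{t=1}^T\|x_t-w_t\|^2\le\big(2+\|\theta\|+\log(T/\delta)\big)^C .$$
*Moreover, $\mathbb E R(T)\le(2+\|\theta\|+\log T)^{C}$, and $R(T)/T\to0$ almost surely.*

*(b) Let $\chi\ge1$. There are $\gamma>1$ and $T_0$ such that, for every controller and Lebesgue-almost every $\theta$, the event*
$$\mathcal E=\Big\{\max_{t\le T}\|x_t\|\ge\exp(\gamma^T)\ \text{ for all }T\ge T_0\Big\}$$
*has positive probability. Further, for each bounded set $\mathcal S$ of positive measure there is $\delta_0>0$ such that every controller has $\mathbb P_\theta(\mathcal E)\ge\delta_0$ for some $\theta\in\mathcal S$.*

The last statement covers controllers that know $\mathcal S$ and are tuned to a horizon and a confidence level.

The next theorem explains why Algorithm 1 departs from the usual designs. Take
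$$n=2,\qquad \phi_1(x)=x_2^3,\qquad\phi_2(x)=x_1^3,\tag{5}$$
so that $\chi=3/4$. Let $V_{i,t}$ and $\hat\theta_{i,t}$ be given by (3), using all transitions before time $t$. Call a controller *nearly greedy* if
$$\big|u_{t,i}+\hat\theta_{i,t}\phi_i(x_t)\big|\le B\,\big(1+t+\log(V_{1,t}V_{2,t})\big)\Big(1+\frac{|\phi_i(x_t)|}{\sqrt{V_{i,t}}}\Big)$$
for all $t$ and $i$, where $B<\infty$ may depend on the random seed. This class includes certainty equivalence and Gaussian Thompson sampling. It also includes every rule that acts optimally for some parameter in the confidence intervals of Theorem 1, and any of these with added Gaussian dither.

**Theorem 5** *On the system (5), for every nearly greedy controller and almost every $\theta$, there is a positive probability that $\|x_t\|\ge\exp(2^t)$ for all $t\ge1$.*

The failure comes from different equations having different features. When the features are shared, optimism suffices, and we can allow general inputs and costs. Consider
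$$x_{t+1}=f(x_t,u_t)+\Theta_*\phi(x_t,u_t)+w_{t+1},\qquad c_t=c(x_t,u_t),\tag{6}$$
where $f$, $c$ and $\phi=(\phi^{(1)},\dots,\phi^{(p)})$ are known and $\Theta_*\in\mathbb R^{n\times p}$ is not.

**Assumption A3** $\Theta_*$ lies in a known set $\mathcal S\subseteq\{\|\Theta\|_F\le S\}$. Each $\Theta\in\mathcal S$ has an optimal average cost $J(\Theta)$, a policy $\pi_\Theta$ and a function $h_\Theta$ with
$$J(\Theta)+h_\Theta(x)=c(x,\pi_\Theta(x))+\mathbb E\,h_\Theta(G_\Theta(x)+w),$$
where $G_\Theta(x)=f(x,\pi_\Theta(x))+\Theta\phi(x,\pi_\Theta(x))$. For some $\rho<1$, $C_0$ and real numbers $b_1\ge\dots\ge b_p\ge0$, uniformly over $\mathcal S$,
$$\|G_\Theta(x)\|\le\rho\|x\|+C_0,\quad |h_\Theta(x)|\le C_0(1+\|x\|)^{C_0},\quad|\phi^{(j)}(x,\pi_\Theta(x))|\le C_0(1+\|x\|)^{b_j}.$$

The *optimistic controller* computes $V_t$ and $\hat\Theta_t$ row by row from (3), with regressors $\phi(x_t,u_t)$ and responses $x_{t+1}-f(x_t,u_t)$. Its confidence set is
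$$\mathcal C_t=\{\Theta\in\mathcal S:\|(\Theta-\hat\Theta_t)V_t^{1/2}\|_F^2\le\beta_t\},\qquad\beta_t=n\Big(S+\sqrt{\log\det V_t+2\log(3n/\delta)}\Big)^2 .$$
It selects a model at time $0$, and again whenever $\det V_t$ has more than doubled since the last selection. The model minimizes $J$ over $\mathcal C_t$ to within $1/\sqrt T$; if $\mathcal C_t$ is empty, the old model is kept. With current model $\tilde\Theta_t$, the input is $\pi_{\tilde\Theta_t}(x_t)$. All functions and selections are assumed measurable.

**Theorem 6** *Suppose that Assumptions A1 and A3 and condition (1) hold. With probability at least $1-\delta$, the optimistic controller satisfies*
$$\sum_{t=1}^T\big(c_t-J(\Theta_*)\big)\le\big(2+\log(T/\delta)\big)^C\sqrt T,$$
*where $C$ depends only on $n$, $p$ and the constants in A3. If all $b_j$ equal $b$, condition (1) reads $b<(p+1)^{1+1/p}/p$.*

**Remark 7** The LQ problem, under the assumptions of Abbasi-Yadkori and Szepesvári (2011) and with Gaussian noise, is the case $b_j=1$. For shared polynomial features of the state, Theorem 4(b) shows that (1) cannot be weakened. Indeed, its proof remains valid when $u_t$ in (2) is replaced by any known function of $(x_t,u_t)$.

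Theorem 4(a), in contrast, needs full actuation with a known gain and separate parameters in each equation, and it does not charge for inputs. The exponents $C$ are large and have not been optimized. The failure probability in Theorem 5 may be very small, although it suffices to make the expected regret doubly exponential.

### 4.1. Bounding $\|x_t\|$ when $\chi<1$

Fix $T$ and $\delta$, and let $L=2+\|\theta\|+\log(T/\delta)$. Since $L\ge2$, constants can be absorbed into powers of $L$.

**Lemma 8** *With probability at least $1-\delta$, Algorithm 1 uses at most $C\log L$ epochs up to time $T$. On the same event, its levels, its states and its estimation errors $\|\hat\theta_i-\theta_i\|_V$ are all at most $L^C$. Here $V$ is the design matrix used for $\hat\theta_i$.*

**Proof** Apply Theorem 1 to each equation and each possible starting time $\tau<T$, and use a union bound. With probability at least $1-\delta$, up to time $T$,
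$$\|w_t\|\le CL,\qquad\|\hat\theta_i-\theta_i\|_V\le CL+\sqrt{\log\det V}.$$
Consider an epoch of level $\ell$. Every state at which it chooses an input lies in the corresponding set $\mathcal B_k(\ell)$, and so has norm at most $\ell^C$. Hence $\log\det V\le C\log(T\ell)$, and the estimation errors are at most $C(L+\log\ell)$. By the choice of the input,
$$x_{t+1,i}-y_{k+1,i}(\ell)=(\theta_i-\hat\theta_i)^\top\phi_i(x_t)+w_{t+1,i}.\tag{7}$$
In particular $\|x_{t+1}\|\le(L\ell)^C$, whether or not the epoch ends at this step.

Now let $\ell\ge C_1L$, with $C_1$ large. Then $\ell\ge\ell_0$, and both the noise and the estimation errors are at most $\ell$. By Lemma 3, the absolute value of (7) is at most
$$C\ell^{\zeta_{k+1,i}-2}+\ell\le\ell^{\zeta_{k+1,i}-1}.$$
So this epoch does not end by time $T$. Levels at least double, so there are at most $C\log L$ epochs. Every completed epoch has level below $C_1L$, so the next level is at most $L^C$. ∎

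### 4.2. Bounding $\det V_{i,t}$ from below

A controller can move the mean of the next state anywhere, and it might use this freedom to keep the regressors nearly dependent. We identify monomials that no such shift can cancel.

Given $v\ge0$, order the exponents by $\langle\alpha,v\rangle$ and break ties lexicographically. In this order $\succ$, every proper multiple of a monomial is larger than that monomial.

**Lemma 9** *The span of the entries of $\phi_i$ has a basis $q_{i1},\dots,q_{ip_i}$ whose leading terms are $x^{\alpha_{i1}}\succ\dots\succ x^{\alpha_{ip_i}}$. The tuple $(\alpha_{ij})_j$ is admissible. For every $s\in[0,1]$, it maximizes $\sum_js^j\langle\alpha_j,v\rangle$ over admissible tuples.*

**Proof** Gaussian elimination gives the basis. Admissibility does not depend on the basis, and in this basis the coefficient vectors of the $x^{\alpha_{ij}}$ form a unit triangular matrix.

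Monomials of weight greater than $\langle\alpha_{ij},v\rangle$ occur only in $q_{i1},\dots,q_{i,j-1}$. An admissible tuple therefore contains at most $j-1$ of them, so its $j$th largest weight is at most $\langle\alpha_{ij},v\rangle$. The claim follows because $s^j$ is nonincreasing in $j$. ∎

Fix a controller and $K>0$. Define a law $\mathbb P^K$ as follows. The parameter $\theta$ is standard Gaussian. The first state is $x_1=u_0+e^K\eta_1$, with $\eta_1\sim N(0,I)$ independent of everything else. From then on the system follows (2). For each $\theta$, the conditional law of the trajectory is equivalent to the true law $\mathbb P_\theta$, since only the density of $x_1$ has changed.

Let $\mathcal G_t$ be generated by the seed and $x_1,\dots,x_t$, and let $V_{i,t}=I+\sum_{k=1}^{t-1}\phi_i(x_k)\phi_i(x_k)^\top$. By Bayes' rule, given $\mathcal G_t$ the $\theta_i$ are independent Gaussians with covariances $V_{i,t}^{-1}$. Hence
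$$x_{t,i}=m_{t,i}+e^{\xi_{t,i}}\eta_{t,i},\tag{8}$$
where $m_t$ and $\xi_t\ge0$ are $\mathcal G_{t-1}$-measurable, and $\eta_t\sim N(0,I)$ given $\mathcal G_{t-1}$. We have $\xi_1=K\mathbf 1$. For $t\ge2$, by (4),
$$e^{2\xi_{t,i}}=1+\|\phi_i(x_{t-1})\|^2_{V_{i,t-1}^{-1}},\qquad\sum_{k=2}^t\xi_{k,i}=\tfrac12\log\det V_{i,t}.\tag{9}$$
Put $\xi_k=0$ for $k\le0$.

**Lemma 10** *Let $(\alpha_{ij})$ be as in Lemma 9. With $\mathbb P^K$-probability at least $1-\delta$, for all $i$ and all $t\ge2$,*
$$\sum_{k=2}^t\xi_{k,i}\ge\sum_{j=1}^{p_i}\langle\alpha_{ij},\xi_{t-j}\rangle-C\log(t/\delta).\tag{10}$$
*The constant depends neither on $K$ nor on the controller.*

**Proof** Fix $i$ and $t$, and let $r=\min(p_i,t-1)$. Define
$$\Delta_j=\det\big(q_{ik}(x_{t-l})\big)_{j\le k,l\le r}\quad(1\le j\le r),\qquad\Delta_{r+1}=1 .$$
The $q_{ik}$ are fixed linear combinations of the entries of $\phi_i$, so Cauchy–Binet gives $\det V_{i,t}\ge c\Delta_1^2$.

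Expand $\Delta_j$ along the column of its most recent state $x=x_{t-j}$:
$$\Delta_j=\Delta_{j+1}\,q_{ij}(x)+\sum_{k>j}\omega_k\,q_{ik}(x).$$
The coefficients $\Delta_{j+1}$ and $\omega_k$ are $\mathcal G_{t-j-1}$-measurable. In this polynomial $x^{\alpha_{ij}}$ has coefficient $\Delta_{j+1}$, and no proper multiple of $x^{\alpha_{ij}}$ occurs. After substituting (8), the coefficient of $\eta_{t-j}^{\alpha_{ij}}$ is therefore $\Delta_{j+1}e^{\langle\alpha_{ij},\xi_{t-j}\rangle}$, whatever the mean $m_{t-j}$ is. Theorem 12 in Appendix A gives
$$\mathbb P^K\Big(|\Delta_j|<\epsilon\,|\Delta_{j+1}|\,e^{\langle\alpha_{ij},\xi_{t-j}\rangle}\Big)\le C\epsilon^{1/D}.$$
Take $\epsilon=(c\delta/t^2)^D$ and a union bound over $i,j,t$. Multiplying the resulting inequalities over $j$ and using (9) proves (10). ∎

### 4.3. Putting Everything Together

**Proof of Theorem 4(a)** Work on the event of Lemma 8. By (7), the sum of $\|x_{t+1}-w_{t+1}\|^2$ over one epoch is at most
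$$2\sum_{k=1}^N\|y_k(\ell)\|^2+L^C\sum_i\sum_t\|\phi_i(x_t)\|^2_{V^{-1}}.$$
The first term is at most $L^C$, and so is the contribution of the first step of the epoch. The rest is at most $L^C$ by (4). Summing over the epochs gives the first claim.

Since $x_t-w_t$ is determined before time $t$, we have $\mathbb ER(T)=\mathbb E\sum_{t\le T}\|x_t-w_t\|_Q^2$. The algorithm does not depend on $\delta$, so integrating the tail bound gives the second claim. It does not depend on $T$ either. Taking $\delta=T^{-2}$, the Borel–Cantelli lemma shows that $\sum_{t\le T}\|x_t-w_t\|^2=o(T)$ almost surely. The last claim follows from the law of large numbers for $w_t^\top Qw_t$ and the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 4(b)** Since $\chi\ge1$, there are $s\in(0,1)$, a choice $\mathbf a'$ and a nonzero $v\ge0$ with $M_{\mathbf a'}(s)v\ge v$. Let $\mathbf a$ be the choice that Lemma 9 gives for this $v$, and put $M=M_{\mathbf a}(s)$. Then $Mv\ge v$, so $\operatorname{sr}(M)\ge1$. Hence there is a nonzero $\nu\ge0$ with $\nu^\top M\ge\nu^\top$.

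Work on the event of Lemma 10. Fix $T\ge2$ and let
$$Z_T=\max_{k\le T}\|\xi_k\|,\qquad\Xi=\sum_{k=2}^Ts^k\xi_k .$$
Replace $\xi_k$ by $0$ for $k>T$. Then (10) still holds for $t\le T$. For $t>T$ it holds trivially once $CZ_T$ is subtracted from its right side. Multiply by $(1-s)s^t$ and sum over $t\ge2$:
$$\Xi\ge M(\Xi+sK\mathbf 1)-C\big(\log(2/\delta)+s^TZ_T\big)\mathbf 1 .$$
Taking the inner product with $\nu$ eliminates $\Xi$ and leaves
$$sK\le C\big(\log(2/\delta)+s^TZ_T\big).$$
So if $K$ is large in terms of $\delta$, then $Z_T\ge cKs^{-T}$ for every $T\ge2$.

Choose $T_0\ge2$ with $cs^{-T_0}>\sqrt n$. For $T\ge T_0$ we have $Z_T>\|\xi_1\|$, so the maximum is attained at some $k\ge2$. There (9) gives $\|\xi_k\|\le C\log(2+\|x_{k-1}\|)$. After enlarging $K$, the event $\mathcal E$ holds with $\gamma=1/s$. Thus for every $\delta$ there is a $K$, independent of the controller, with $\mathbb P^K(\mathcal E)\ge1-\delta$.

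By the equivalence of laws, the set $\{\theta:\mathbb P_\theta(\mathcal E)=0\}$ has Gaussian measure at most $\delta$ for every $\delta$. It is therefore a null set.

Finally, let $3\delta$ be the Gaussian measure of $\mathcal S$, and choose $r$ with $\mathbb P^K(\|x_1-u_0\|>r)\le\delta$. The event $\mathcal E\cap\{\theta\in\mathcal S,\ \|x_1-u_0\|\le r\}$ has $\mathbb P^K$-probability at least $\delta$. On it, the ratio of the true density of $x_1$ to its density under $\mathbb P^K$ is bounded below, uniformly over controllers. This gives $\delta_0$. ∎

### 4.4. The failure of nearly greedy controllers

**Proof of Theorem 5** Draw $\theta$ from the standard Gaussian law, and let $x_1=(e^K,0)+\eta$ with an independent $\eta\sim N(0,I)$. As in the last proof, it suffices to show that for each $\delta$ the stated growth has probability at least $1-\delta$ when $K$ is large. Constants may now depend on $\delta$ and the controller, but not on $K$.

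Let $a_t=|x_{t,1}|$ for odd $t$ and $a_t=|x_{t,2}|$ for even $t$. Let $a_t'$ be the modulus of the other coordinate. The equation that produces $a_{t+1}$ has a regressor of modulus $a_t^3$ and design value
$$U_t=1+(a'_{t-1})^6+a_{t-2}^6+(a'_{t-3})^6+\cdots,$$
a sum of $t$ terms. The equation that produces $a'_{t+1}$ has a regressor of modulus $(a_t')^3$, and for $t\ge2$ its design value is at least $a_{t-1}^6$.

Let $X_t=2+\max_{k\le t}\|x_k\|$. With probability at least $1-\delta$ we have $\|\eta\|\le C$ and, for all $t\ge1$,
$$a_{t+1}\ge\frac{a_t^3}{Ct^2\sqrt{U_t}},\qquad|x_{t+1,i}|\le C(t+\log X_t)\Big(1+\frac{|\phi_i(x_t)|}{\sqrt{V_{i,t}}}\Big).\tag{11}$$
The first bound holds because, given $\mathcal G_t$, the coordinate in question is Gaussian with standard deviation at least $a_t^3/\sqrt{U_t}$. The second follows from Theorem 1 and the definition of a nearly greedy controller, together with $B\le C$, $\|\theta\|\le C$ and $\|w_t\|\le Ct$.

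For large $K$, induction on the second bound gives $\log X_t\le4^tK$. Its prefactor is thus at most $C4^tK$. We claim that, for a suitable $C_1$ and all large $K$,
$$a'_t\le C_14^tK\qquad\text{and}\qquad a_{t+1}\ge a_t^2\qquad\text{for all }t\ge1.$$
Put $A=e^K/2$, so that $a_1\ge A$. Take $K$ so large that $C_14^tK\le A^{2^{t-3}}$ for all $t\ge1$. Since $a'_1\le C$, the first inequality holds for $t=1,2$.

Suppose that the first inequality holds up to $t$ and the second up to $t-1$. Then $a_k\ge A^{2^{k-1}}$ for $k\le t$. Each term of $U_t$ is at most $a_t^{3/2}$, so
$$a_{t+1}\ge a_t^{9/4}/(Ct^{5/2})\ge a_t^2 .$$
If $t\ge2$, then $a'_t\le A^{2^{t-3}}\le a_{t-1}$, and (11) gives $a'_{t+1}\le2C4^tK\le C_14^{t+1}K$. This proves the claim. Consequently $\|x_t\|\ge A^{2^{t-1}}\ge\exp(2^t)$. ∎

### 4.5. The regret of optimism

Here $L=2+\log(T/\delta)$, and constants may depend on the quantities in A3. Write $z_t=\phi(x_t,u_t)$ and $e_t=(\Theta_*-\tilde\Theta_t)z_t$. With probability at least $1-2\delta/3$, we have $\Theta_*\in\mathcal C_t$ for all $t$ and $\|w_t\|\le CL$ for $t\le T+1$. Call this event $\mathcal F$.

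If the current model was selected at time $\tau$, then $V_\tau\preceq V_t$ and $\det V_t\le2\det V_\tau$, so $V_t\preceq2V_\tau$. Also $x_{t+1}=G_{\tilde\Theta_t}(x_t)+e_t+w_{t+1}$. Hence on $\mathcal F$, for $t\le T$,
$$\|e_t\|^2\le8\beta_t\|z_t\|^2_{V_t^{-1}},\qquad\|x_{t+1}\|\le C\Big(L+\max_{k\le t}\|e_k\|\Big).\tag{12}$$

**Lemma 11** *Under (1), on $\mathcal F$ we have $\|e_t\|\le L^C$ and $\|x_{t+1}\|\le L^C$ for all $t\le T$.*

The proof is in Appendix D.

**Proof of Theorem 6** Let $h_t=h_{\tilde\Theta_t}$, $\bar h_t(m)=\mathbb E_w h_t(m+w)$ and $m_t=x_{t+1}-w_{t+1}$. By A3,
$$c_t-J(\tilde\Theta_t)=\big[h_t(x_t)-h_t(x_{t+1})\big]+\big[h_t(m_t+w_{t+1})-\bar h_t(m_t)\big]+\big[\bar h_t(m_t)-\bar h_t(m_t-e_t)\big].$$
Let $R_1,R_2,R_3$ be the sums of the three brackets over $1\le t\le T$. On $\mathcal F$ we have $J(\tilde\Theta_t)\le J(\Theta_*)+1/\sqrt T$, so the regret is at most $R_1+R_2+R_3+\sqrt T$.

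By Lemma 11, $\log\det V_{T+1}\le CL$, so the model changes at most $CL$ times. The first bracket telescopes between changes, which gives $R_1\le L^C$.

The second bracket is a martingale difference. Multiply it by the predictable indicator of $\|m_t\|\le L^C$, and truncate $h_t(m_t+w_{t+1})$ to the event $\|w_{t+1}\|\le CL$. This changes nothing on $\mathcal F$, and it shifts each conditional mean by at most $L^C/T$. Azuma's inequality then gives $R_2\le L^C\sqrt T$, outside a further event of probability $\delta/3$.

Gaussian smoothing gives $\nabla\bar h_t(m)=\mathbb E_w[w\,h_t(m+w)]$, which is polynomially bounded in $m$. Thus $R_3\le L^C\sum_t\|e_t\|$. By (12), (4) and the Cauchy–Schwarz inequality, this is at most $L^C\sqrt T$.

For equal exponents, the left side of (1) is $bs(1-s^p)$, whose maximum is $bp/(p+1)^{1+1/p}$. ∎

## Appendix A. Tools

**Theorem 12 (Carbery and Wright, 2001)** *Let $q$ be a polynomial of degree at most $D$ on $\mathbb R^n$, let $a$ be any one of its coefficients, and let $\eta\sim N(0,I_n)$. Then for all $\epsilon>0$,*
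$$\mathbb P\big(|q(\eta)|<\epsilon|a|\big)\le C(n,D)\,\epsilon^{1/D}.$$

The usual statement has $(\mathbb Eq(\eta)^2)^{1/2}$ in place of $|a|$. This version follows because norms on a finite-dimensional space are equivalent.

We also use two facts from Perron–Frobenius theory. A nonnegative matrix $M$ has nonzero nonnegative left and right eigenvectors for the eigenvalue $\operatorname{sr}(M)$. If $Mv\ge v$ for some nonzero $v\ge0$, then $\operatorname{sr}(M)\ge1$.

## Appendix B. Proof of Lemma 2

Fix $\mu\in(\chi,1)$. We first construct a continuous map $v:[0,1]\to[1,\infty)^n$ with
$$M_{\mathbf a}(s)v(s)\le\mu v(s)\qquad\text{for all }\mathbf a\text{ and }s.\tag{13}$$
For a fixed $s$, this is a standard property of matrix families whose rows are chosen independently (see Blondel and Nesterov, 2009). We give the argument because we need continuity.

Let $v_{\mathbf a}=(I-M_{\mathbf a}/\mu)^{-1}\mathbf 1=\sum_{k\ge0}(M_{\mathbf a}/\mu)^k\mathbf 1$, which is continuous in $s$. Fix $s$, and let $\mathbf a$ maximize $\mathbf 1^\top v_{\mathbf a}$. Suppose that replacing the tuple in a single row increased that entry of $M_{\mathbf a}v_{\mathbf a}$. For the new choice $\mathbf a'$, the vector
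$$v_{\mathbf a'}-v_{\mathbf a}=(I-M_{\mathbf a'}/\mu)^{-1}(M_{\mathbf a'}-M_{\mathbf a})v_{\mathbf a}/\mu$$
would be nonnegative and nonzero, contradicting maximality. Hence $v_{\mathbf a}\ge\mathbf 1+M_{\mathbf a'}v_{\mathbf a}/\mu$ for every $\mathbf a'$, and iterating gives $v_{\mathbf a}\ge v_{\mathbf a'}$.

So the entrywise maximum $v(s)=\max_{\mathbf a}v_{\mathbf a}(s)$ satisfies (13), and it is continuous. For $j\le p$, the function $(1-s)s^j$ decreases on $[p/(p+1),1]$. We may therefore redefine $v$ on this interval to equal $v(p/(p+1))$, and (13) still holds.

Now let $N$ be large, and for $k\ge1$ set
$$s_k=\min(k/N,1),\qquad a_1=1,\qquad a_{k+1}=a_k/s_k,\qquad\zeta_k=a_kv(s_k).$$
Then $\zeta_k=\zeta_N$ for $k\ge N$. Below, $o(1)$ refers to $N\to\infty$ and is uniform in $k$.

The ratio $\zeta_{k,i}/\zeta_{k+1,i}$ equals $s_k$ when $s_k\ge p/(p+1)$. Otherwise it is at most $p/(p+1)+o(1)$. So the sequence $(\zeta_k)$ is nondecreasing for large $N$.

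For $k\ge1$ and $0\le j\le p+1$, uniform continuity gives
$$\zeta_{k+1-j}/a_{k+1}=s_k^j\,v(s_k)+o(1).$$
This includes the case $j>k$, where the left side is zero and $s_k\le p/N$. It follows that
$$\frac{\Lambda_i(k)-\Lambda_i(k-1)}{a_{k+1}}=\max_{\mathbf a}\big(M_{\mathbf a}(s_k)v(s_k)\big)_i+o(1)\le\mu v_i(s_k)+o(1),$$
whereas $\zeta_{k+1,i}/a_{k+1}=v_i(s_k)+o(1)$. Since $v_i\ge1$ and $a_{k+1}\ge1$, for large $N$ we obtain
$$\zeta_{k+1,i}-\big(\Lambda_i(k)-\Lambda_i(k-1)\big)\ge(1-\mu)/2 .$$
Multiplying all $\zeta_k$ by a large constant completes the proof. ∎

## Appendix C. Proof of Lemma 3

Fix $i$ and $1\le k\le N+1$. Write the points as $x^{(m)}_l=\ell^{\zeta_{m,l}}\tilde g_{m,l}$ for $1\le m\le k$, and let
$$W_k=I+\sum_{m=1}^k\phi_i(x^{(m)})\phi_i(x^{(m)})^\top,\qquad W_0=I .$$

Consider a minor of $[\phi_i(x^{(1)}),\dots,\phi_i(x^{(k)})]$ with columns $m_1>\dots>m_r$. By multilinearity, it is a sum of the distinct monomials $\prod_j(x^{(m_j)})^{\alpha_j}$. Up to sign, the coefficient of such a monomial is the corresponding minor of $[\kappa_{i\alpha_1},\dots,\kappa_{i\alpha_r}]$. If this coefficient is nonzero, then $(\alpha_1,\dots,\alpha_r)$ extends to an admissible tuple. As $m_j\le k+1-j$ and $(\zeta_m)$ is nondecreasing, the monomial carries a power of $\ell$ that is at most $\Lambda_i(k)$. Cauchy–Binet now gives
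$$\det W_k\le C\ell^{2\Lambda_i(k)}\qquad\text{whenever all }|\tilde g_{m,l}|\le2.\tag{14}$$

For the reverse bound, take a tuple that attains $\Lambda_i(k)$, and let $r=\min(k,p_i)$ and $m_j=k+1-j$. The vectors $\kappa_{i\alpha_1},\dots,\kappa_{i\alpha_r}$ are independent, so some choice of $r$ rows gives their monomial a nonzero coefficient. That minor equals $\ell^{\Lambda_i(k)}(P_{ik}(\tilde g)+o(1))$ as $\ell\to\infty$, uniformly for bounded $\tilde g$, where $P_{ik}$ is a nonzero polynomial.

Choose $g_1,\dots,g_N\in[-1,1]^n$ outside the zero sets of the finitely many $P_{ik}$ with $k\le N$. Membership in $\mathcal B_m(\ell)$ means $|\tilde g_{m,l}-g_{m,l}|\le1/\ell$ for all $l$. Hence, for large $\ell$ and points in these boxes,
$$\det W_k\ge c\,\ell^{2\Lambda_i(k)}\qquad(0\le k\le N).\tag{15}$$

For $1\le k\le N+1$, the lemma follows from (4), (14), (15) and Lemma 2. For $k>N+1$, we have $V\succeq W_N$, $\mathcal B_k(\ell)=\mathcal B_{N+1}(\ell)$ and $\zeta_{k+1}=\zeta_{N+2}$, so the case $N+1$ applies. For $k=0$, we have $\|\phi_i(x^{(0)})\|\le C\ell^D\le C\ell^{\zeta_{1,i}-3}$. ∎

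## Appendix D. Proof of Lemma 11

Let $E=\max_{t\le T}\|e_t\|$ and $H=L+\log(2+E)$. By (12) and A3, $\beta_t\le CH$ for $t\le T$. By (1), we can fix $\mu\in(0,1)$ with $(1-s)\sum_jb_js^j\le\mu^2$ on $[0,1]$.

Put $r_0=A\log H$, where $A\ge1$ is a large constant. Let $t_1<\dots<t_m\le T$ be the times at which $\|e_t\|$ exceeds both $e^{r_0}$ and all of its earlier values. Set $r_k=\log\|e_{t_k}\|$ for $1\le k\le m$, and $r_k=0$ for $k<0$. By (12),
$$1+\|x_{t_k}\|\le Ce^{r_{k-1}}.$$

Let $W_k=I+\sum_{l\le k}z_{t_l}z_{t_l}^\top$. Since $V_{t_k}\succeq W_{k-1}$, (12) and (4) give
$$e^{2r_k}\le CH\det W_k/\det W_{k-1}.$$
The $j$th entry of $z_{t_l}$ is at most $Ce^{b_jr_{l-1}}$ in modulus. Cauchy–Binet and the rearrangement inequality therefore give
$$\det W_k\le C(k+1)^p\exp\Big(2\sum_jb_jr_{k-j}\Big).$$
Combining the two bounds, $\sum_{l=1}^kr_l\le\sum_jb_jr_{k-j}+Ck\log H$. Each $r_l$ on the left is at least $A\log H$. For large $A$ we conclude that
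$$\mu\sum_{l=1}^kr_l\le\sum_{j=1}^pb_jr_{k-j}\qquad(1\le k\le m).\tag{16}$$
In particular, $r_k\le Cr_{k-1}$.

We claim that $m$ is bounded by a constant $m_0$ that depends only on $\mu$ and the $b_j$. Otherwise (16) has arbitrarily long nondecreasing solutions with $r_0=1$. A diagonal argument then gives an infinite one with $1\le r_k\le C^k$. Let $s_0\in(0,1]$ be the radius of convergence of $\sum_kr_ks^k$. For $0<s<s_0$, put $Y_k=\sum_{l\ge k}r_ls^l$. Multiply (16) at index $l$ by $(1-s)s^l$ and sum over $l\ge k$, where $k>p$. This gives
$$\mu Y_k\le(1-s)\sum_jb_js^jY_{k-j}\le\mu^2Y_{k-p}.$$
Thus $r_ks^k\le Y_k=O(\mu^{k/p})$, and so $s_0\ge s\mu^{-1/p}$. Letting $s\uparrow s_0$ gives a contradiction, which proves the claim.

It follows that $E\le\exp(C^{m_0}r_0)\le(L+\log(2+E))^{C}$, and hence $E\le L^C$. The bound on the state follows from (12). ∎
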